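# An Exact Convergence Condition for Prioritized Linear Dyna in Policy Evaluation and Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Dyna-style planning with a linear model when imagined experience is selected according to the current temporal-difference errors. Sutton, Szepesvári, Geramifard and Bowling proved that TD(0) planning converges if the starting feature vectors are i.i.d. and the model has numerical radius at most one. We extend their theorem to prioritized sampling and replace its condition by a weaker one, stated in terms of a block numerical radius. The new condition is necessary and sufficient for convergence under all prioritized rules with a given block structure, and it gives a geometric rate with constant step sizes. With one block and one sampling distribution we recover the original theorem. For feature-by-feature sweeping, the condition is that all principal minors of $I-\gamma F$ be positive. This admits models on which i.i.d. sampling can diverge. The same condition, imposed on every policy, is necessary and sufficient in the control case.

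## 1 Planning and search control

A Dyna agent (Sutton 1990) learns a model of its world and improves its value function by learning from transitions that the model generates. The agent is free to decide where those transitions start. Prioritized sweeping (Moore & Atkeson 1993; Peng & Williams 1993) uses this freedom to work where the value function appears most in error.

Sutton, Szepesvári, Geramifard and Bowling (2008), henceforth SSGB, carried these ideas over to linear function approximation. Their main result, Theorem 3.1, concerns a model $(F,b)$ whose numerical radius $r(F)=\max_{|x|=1}x^\top Fx$ is at most one. It assumes bounded i.i.d. starting vectors with a nonsingular second moment $C$, and step sizes with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. It concludes that TD(0) planning converges almost surely to $(I-\gamma F^\top)^{-1}b$.

The theorem was offered as a foundation for prioritized sweeping, but a prioritized planner does not sample independently of its parameters. We show in Section 6 that the difference matters: the planning loop of SSGB's Algorithm 2 can diverge when $r(F)<1$. Their theory for control also treats only the evaluation of a fixed policy.

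In this paper we determine exactly when planning is guaranteed to converge if the priorities are the true TD errors. Prioritization turns out to weaken what is required of the model. The numerical radius asks for progress summed over all features, whereas a prioritized planner needs progress on only one of the features it is updating.

Later work has largely settled the case in which sampling ignores the parameters. Write $A=I-\gamma F^\top$. The theory of linear stochastic approximation gives geometric convergence with small constant steps whenever the eigenvalues of $CA$ have positive real parts (Lakshminarayanan & Szepesvári 2018; Durmus et al. 2021; see Srikant & Ying 2019 for Markov sampling). The matrices with this property for every $C$ were characterized by Carlson (1968). Wan et al. (2019) obtain convergence by replacing TD(0) with a gradient method.

Less is known about error-driven selection. Tabular prioritized sweeping was analyzed by Li and Littman (2008). For linear systems, updating the largest residual is the Gauss–Southwell method. It is known to converge for symmetric positive definite matrices and for H-matrices, that is, under generalized diagonal dominance (Frommer & Szyld 2023). It also converges for nearly reversible Markov chains (Avrachenkov, Gregoris & Litvak 2026). The work closest to ours is that of Harks (2026). He treats greedy selection from a finite set of increments when the matrix has a positive definite symmetric part, proving boundedness, and convergence for vanishing steps. Hough (2026) proves a related result for Frank–Wolfe iterations with monotone operators. Harks's hypothesis corresponds to $\gamma r(F)<1$, our one-block case. Our general condition requires neither definiteness nor diagonal dominance, and we prove that it cannot be weakened.

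## 2 Notation

The model consists of $F\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. From a feature vector $\phi$ it predicts the next feature vector $F\phi$ and the reward $b^\top\phi$. Values are estimated by $\theta^\top\phi$, and $\gamma\in[0,1)$ is the discount factor. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for its operator norm. The *residual* is

$$\rho(\theta)=b-A\theta,\qquad A=I-\gamma F^\top ,$$

so that the TD error of an imagined transition from $\phi$ is $\phi^\top\rho(\theta)$.

A *menu* is a finite list $\mu_1,\dots,\mu_m$ of distributions of starting vectors. We assume $|\phi|\le1$, which for bounded vectors can be arranged by rescaling the vectors and the step sizes. Define

$$C_j=\mathbb E_{\mu_j}[\phi\phi^\top],\qquad N_j(y)=(y^\top C_jy)^{1/2},\qquad N(y)=\max_jN_j(y).$$

The *priority* of $\mu_j$ is its root-mean-square TD error, $N_j(\rho(\theta))$. On each step the planner draws a fresh sample from a distribution of highest priority and makes a TD(0) update:

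$$j_k\in\arg\max_jN_j(\rho(\theta_k)),\qquad \phi_k\sim\mu_{j_k},\qquad \theta_{k+1}=\theta_k+\alpha_k\big(\phi_k^\top\rho(\theta_k)\big)\phi_k. \tag{1}$$

Ties may be broken in any way that depends on the past. The step sizes are deterministic and nonnegative, and $t_k=\sum_{i<k}\alpha_i$.

With $m=1$, this is the i.i.d. iteration of SSGB. A menu of point masses gives greedy selection. The menu of all permutations of a fixed probability vector over a finite set gives rank-based prioritization, in the sense of Schaul et al. (2016), without importance weights.

Let $V\neq\{0\}$ be the sum of the ranges of the $C_j$. Then $N$ is a norm on $V$, and we choose $c\in(0,1]$ such that $N(y)^2\ge c|y|^2$ on $V$. The main case is $V=\mathbb R^n$. Smaller spaces correspond to planning with only part of the representation.

Finally, let $\mathcal B$ be a partition of the features into *blocks*. For $B\in\mathcal B$, the vector $x_B$ is $x$ with its components outside $B$ set to zero. A menu *respects* $\mathcal B$ if each $\mu_j$ is concentrated on vectors supported in a single block, which may depend on $j$. Every menu respects the partition with one block. A menu of point masses at unit basis vectors respects the partition into single features.

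## 3 Theory for policy evaluation

We begin with an informal account of where the condition comes from. With very small steps, several distributions typically share the highest priority and take turns. The parameters move in some direction $x$, and the residual moves in direction $-Ax$. If $x_B^\top Ax>0$, then one of the priorities in use in block $B$ is falling. Since the priorities in use are tied, they must all be falling. One good block should therefore be enough.

This leads us to define the *block numerical radius*

$$r_{\mathcal B}(F)=\max_{|x|=1}\ \min_{B:\,x_B\ne0}\ \frac{x^\top Fx_B}{|x_B|^2}. \tag{2}$$

The maximum exists because the inner minimum is upper semicontinuous in $x$. Averaging the ratios with weights $|x_B|^2$ gives $x^\top Fx$. Hence

$$r_{\mathcal B}(F)\le r(F),$$

with equality when there is one block. By compactness, $\gamma r_{\mathcal B}(F)<1$ holds exactly when

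$$\eta:=\min_{|x|=1}\max_{B\in\mathcal B}x_B^\top Ax>0. \tag{3}$$

Property (3) is familiar in complementarity theory as the P-property on a Cartesian product (Facchinei & Pang 2003), where it gives existence and uniqueness of solutions. We show that it also decides the convergence of (1).

### 3.1 Convergence and rate

**Theorem 3.1** (Convergence of prioritized linear Dyna). *Assume that $\gamma r_{\mathcal B}(F)<1$ and that the menu respects $\mathcal B$. Let $L=\|A\|$ and*

$$\bar\alpha=\frac1L\Big(\frac{\eta c}{80L}\Big)^{2m+5}.$$

*There is exactly one $\theta^*\in V$ with $\rho(\theta^*)\perp V$. When $V=\mathbb R^n$ it is $(I-\gamma F^\top)^{-1}b$. Let $\theta_0\in V$ and $\sum_k\alpha_k=\infty$. If $\alpha_k\le\bar\alpha$ for all large $k$, then iteration (1) converges to $\theta^*$ with probability one. If $\alpha_k\le\bar\alpha$ for all $k$, then*

$$\mathbb E|\theta_k-\theta^*|^2\le\frac{24L^2}{c\eta^2}\,e^{-\eta c\,t_k/21}\,|\theta_0-\theta^*|^2. \tag{4}$$

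The proof does not use the linearity of $\rho$, which will be important for control. It uses only that, for all $\theta$ and $x$,

$$|\rho(\theta-x)-\rho(\theta)|\le L|x|,\qquad \max_B\,x_B^\top\big(\rho(\theta-x)-\rho(\theta)\big)\ge\eta|x|^2. \tag{5}$$

We first make two reductions. The iterates stay in $V$, and (1) depends only on the orthogonal projection of $\rho$ onto $V$. Because the menu respects $\mathcal B$, $x\in V$ implies $x_B\in V$. The projected residual therefore satisfies (5) on $V$, and we may regard $\rho$ as a map from $V$ to $V$. Next, replacing $\rho,\eta,\alpha_k$ by $\rho/L,\eta/L,L\alpha_k$, we may take $L=1$. In these units, put

$$\beta=\eta c\le1,\qquad \varepsilon=\beta/80,\qquad K=4\varepsilon^{-(m+1)},$$

so that $\bar\alpha=\varepsilon^{2m+5}$.

The difficulty is that priorities are never exactly tied, and the set of distributions in use keeps changing. We look backward from the present over windows of geometrically decreasing length. In one of these windows, every distribution that was used at all was also used very recently, and so is still nearly tied for the lead. Sorting choices by whether they have recently been best is an idea from Robinson's (1951) analysis of fictitious play. A geometric hierarchy of scales also appears in the invariant polytopes of Harks (2026).

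**Lemma 3.2** (Decay of the highest priority). *Assume (5) with $L=1$. Let $\theta(t)\in V$ and $j(t)\in\{1,\dots,m\}$ be step functions on a bounded interval starting at $0$. Put $y(t)=\rho(\theta(t))$ and $M(t)=N(y(t))$. Suppose that for some $\zeta\ge0$ and all $t$,*

$$\Big|\theta(t)-\theta(0)-\int_0^tC_{j(u)}y(u)\,du\Big|\le\zeta,\qquad N_{j(t)}(y(t))\ge M(t)-\zeta. \tag{6}$$

*Then $M(t)\le2e^{-\beta t/9}M(0)+K\zeta$ for all $t$.*

*Proof.* Since $\|C_j\|\le1$, we have $|C_jy|\le N_j(y)\le|y|$. In particular, $N_j$ and $N$ are 1-Lipschitz. Consider an interval of length $\tau\le1/2$ with $t$ as one endpoint, and let $d$ be the maximum of $|y(u)-y(t)|$ on it. By (5) and (6), $d\le\tau(M(t)+d)+2\zeta$. Hence

$$d\le2\tau M(t)+4\zeta. \tag{7}$$

Fix $t>\varepsilon$ with $M(t)>K\zeta$, and abbreviate $y=y(t)$ and $M=M(t)$. We claim that

$$M(t-\tau)\ge e^{\beta\tau/9}M\quad\text{for some }\tau\in[\varepsilon^m,\varepsilon]. \tag{8}$$

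For $l=1,\dots,m+1$, let $J_l$ be the set of values that $j(\cdot)$ takes on $[t-\varepsilon^l,t]$. These are $m+1$ nested nonempty subsets of $\{1,\dots,m\}$, so $J_l=J_{l+1}$ for some $l\le m$. Set $\tau=\varepsilon^l$. From $M>K\zeta$ we get $\zeta\le\varepsilon\tau M/4$. Thus (7) gives

$$|y(u)-y|\le3\tau M\ \text{ on }[t-\tau,t],\qquad |y(u)-y|\le3\varepsilon\tau M\ \text{ on }[t-\varepsilon\tau,t].$$

Every $j\in J_l$ is selected somewhere in the shorter window. Applying the second part of (6) there, we obtain

$$N_j(y)\ge M-6\varepsilon\tau M-\zeta\ge\big(1-\tfrac{25}4\varepsilon\tau\big)M\ge M/\sqrt2\qquad(j\in J_l). \tag{9}$$

Let $\tau_j$ be the time for which $j$ is selected in $[t-\tau,t]$, and define

$$x=\sum_{j\in J_l}\tau_jC_jy,\qquad y'=\rho(\theta(t)-x).$$

The vector $x$ approximates the displacement over the window. By (5), (6) and $\tau\le\varepsilon$,

$$|y'-y(t-\tau)|\le|\theta(t)-\theta(t-\tau)-x|\le2\zeta+3\tau^2M\le\tfrac72\varepsilon\tau M. \tag{10}$$

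By (9), $y^\top x=\sum_j\tau_jN_j(y)^2\ge\tau M^2/2$. Since $|y|\le M/\sqrt c$, it follows that $|x|^2\ge c\tau^2M^2/4$. The second part of (5) now supplies a block $B$ with

$$x_B^\top(y'-y)\ge\beta\tau^2M^2/4.$$

The vector $x_B$ is the sum of those terms $\tau_jC_jy$ whose distributions belong to $B$, and their times $\tau_j$ sum to at most $\tau$. Consequently some $j\in J_l$ satisfies

$$\beta\tau M^2/4\le y^\top C_j(y'-y)\le N_j(y)\big(N_j(y')-N_j(y)\big),$$

where the last step is the Cauchy–Schwarz inequality. As $0<N_j(y)\le M$, we get $N_j(y')\ge N_j(y)+\beta\tau M/4$. Combining this with (9) and (10),

$$M(t-\tau)\ge N_j(y')-\tfrac72\varepsilon\tau M\ge\big(1+\tfrac14\beta\tau-10\varepsilon\tau\big)M=\big(1+\tfrac18\beta\tau\big)M.$$

This proves (8), because $\log(1+z)\ge8z/9$ for $0\le z\le1/8$.

Now start from any $t$ and apply (8) repeatedly. After finitely many applications, possibly none, we reach a time $s\ge0$ with $M(t)\le e^{-\beta(t-s)/9}M(s)$ and either $M(s)\le K\zeta$ or $s\le\varepsilon$. In the first case we are done. In the second, (7) applied at time $0$ gives $M(s)\le(1+2\varepsilon)M(0)+4\zeta$. The result follows from $(1+2\varepsilon)e^{\varepsilon/9}\le2$ and $K\ge4$. □

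*Proof of Theorem 3.1.* We use the reduced units and discard steps with $\alpha_k=0$. Suppose first that $\alpha_k\le\bar\alpha$ for all $k$. Write $y_k=\rho(\theta_k)$ and $M_k=N(y_k)$. Then

$$\theta_{k+1}=\theta_k+\alpha_k(C_{j_k}y_k+\nu_k),$$

where $\nu_k=(\phi_k\phi_k^\top-C_{j_k})y_k$ is a martingale difference whose conditional second moment is at most $M_k^2$.

Let $T=27/\beta$. Divide the steps into epochs by setting $k_0=0$ and letting $k_{q+1}$ be the first $k$ with $t_k\ge t_{k_q}+T$. Each epoch lasts for time at most $T+1\le28/\beta$. Define

$$S_q=\max_{k_q\le k\le k_{q+1}}M_k,\qquad \zeta_q=\bar\alpha S_q+\max_{k_q\le k\le k_{q+1}}\Big|\sum_{i=k_q}^{k-1}\alpha_i\nu_i\Big|.$$

For each $q$ these are bounded random variables. Set $\theta(t)=\theta_k$ and $j(t)=j_k$ on $[t_k,t_{k+1})$. With time measured from the start of epoch $q$, condition (6) holds throughout that epoch with $\zeta=\zeta_q$. Lemma 3.2 gives, on every sample path,

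$$S_q\le2M_{k_q}+K\zeta_q,\qquad M_{k_{q+1}}\le\tfrac1{10}M_{k_q}+K\zeta_q, \tag{11}$$

where we used $2e^{-3}<1/10$.

Write $\|Z\|_2=(\mathbb EZ^2)^{1/2}$. The squared step sizes in an epoch sum to at most $\bar\alpha(T+1)$. Doob's maximal inequality therefore gives

$$K\|\zeta_q\|_2\le3K\sqrt{\bar\alpha(T+1)}\,\|S_q\|_2\le12\varepsilon\sqrt{28/80}\,\|S_q\|_2\le\tfrac16\|S_q\|_2.$$

Substituting in (11), we find

$$\|S_q\|_2\le\tfrac{12}5\|M_{k_q}\|_2,\qquad \|M_{k_{q+1}}\|_2\le\tfrac12\|M_{k_q}\|_2.$$

Thus $\|S_q\|_2\le\frac{12}52^{-q}\|M_0\|_2$. In particular $\sum_q\mathbb ES_q^2<\infty$, so $y_k\to0$ almost surely.

The second part of (5) implies $|\theta-\theta'|\le|\rho(\theta)-\rho(\theta')|/\eta$. Hence $(\theta_k)$ is almost surely a Cauchy sequence, its limit $\theta^*$ is a zero of $\rho$, and there is no other zero. If $k$ lies in epoch $q$, then $t_k\le28(q+1)/\beta$, and so

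$$\mathbb EM_k^2\le\big(\tfrac{24}5\big)^2\,4^{-\beta t_k/28}\,\mathbb EM_0^2\le24\,e^{-\beta t_k/21}\,\mathbb EM_0^2.$$

We have $|\theta_k-\theta^*|^2\le M_k^2/(c\eta^2)$ and $M_0\le|\theta_0-\theta^*|$. Restoring the original units gives (4).

If the step-size bound holds only from some index on, we start the argument at that index. The iterate there is a bounded random variable, which is all that was needed. □

Taking one block and $m=1$ recovers Theorem 3.1 of SSGB, since $r(F)\le1$ implies $\gamma r(F)<1$ and square-summable steps tend to zero. Under their hypothesis on the model, every menu is covered. Because the fixed point is unchanged, their Theorem 3.3 still applies: for a least-squares model built from full-rank data and $V=\mathbb R^n$, the limit is the LSTD solution.

### 3.2 Necessity of the condition

We use the following theorem of Fiedler and Pták (1962; see also Gale & Nikaido 1965). A real square matrix $H$ has all of its principal minors positive if and only if, for every $z\ne0$, there is an $i$ with $z_i(Hz)_i>0$. Such an $H$ is called a *P-matrix*.

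**Theorem 3.3** (The condition cannot be weakened). *Suppose that $\gamma r_{\mathcal B}(F)\ge1$, and let $b=0$, so that $0$ is a fixed point. There are a menu of point masses respecting $\mathcal B$ and a $\theta_0\in V$ such that (1) does not converge to $0$ for any step-size sequence. Given $F$ and $\mathcal B$, the menu can be chosen with $V=\mathbb R^n$ for all but finitely many such $\gamma$.*

*Proof.* We expose a bad minor by giving one direction very low priority, much as Metzler (1945) did with widely separated adjustment speeds.

Let $x$ attain the maximum in (2). Then $x_B^\top Ax\le0$ for every $B$. Let $X$ be the matrix whose columns are the nonzero vectors $x_B$, and let $H=X^\top AX$. Every component of $H\mathbf1$ is nonpositive, so $H$ is not a P-matrix. Choose a minimal set of columns whose principal minor is nonpositive, and delete the other columns. Now $\det H\le0$ and all proper principal minors of $H$ are positive.

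Take the menu of point masses at $w_jX_j$, where $X_j$ is the $j$th column, $w_1=w\in(0,1]$, and $w_j=1$ for $j>1$. In the coordinates $\theta=Xz$, item $j$ has priority $w_j|(Hz)_j|$, and its update is

$$z_j\leftarrow z_j-\alpha w_j^2(Hz)_j.$$

If $\det H=0$, any nonzero $z$ in the kernel of $H$ is never moved, and the first claim follows.

If $\det H<0$, put $G=H^{-1}$. By Cramer's rule, $G^{11}<0$. Choose $w$ so that $G^{11}+w\sum_{j>1}|G^{1j}|\le0$. Whenever item 1 is selected, $|(Hz)_j|\le w|(Hz)_1|$ for all $j>1$, and therefore

$$z_1(Hz)_1=\sum_jG^{1j}(Hz)_j(Hz)_1\le0.$$

An update of item 1 thus cannot decrease $|z_1|$, and no other update changes $z_1$. Any start with $z_1\ne0$ fails to converge to zero.

In this second case, add the point masses at $w'e_1,\dots,w'e_n$ to the menu. Since $H$ is invertible, a small enough $w'>0$ gives $w'|AXz|<\max_jw_j|(Hz)_j|$ for all $z\neq0$. The new items are never selected along the trajectory above, and now $V=\mathbb R^n$.

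Finally, $x$ does not depend on $\gamma$. Each principal minor of the original matrix $X^\top(I-\gamma F^\top)X$ is a polynomial in $\gamma$ that is positive at $\gamma=0$. The case $\det H=0$ therefore arises for only finitely many $\gamma$. □

Together, the two theorems say that $\gamma r_{\mathcal B}(F)<1$ holds if and only if, for every $b$ and every menu respecting $\mathcal B$, planning with small nonsummable steps converges to a limit independent of $\theta_0\in V$. A particular menu may still converge when the condition fails.

## 4 Sweeping feature by feature

The sweeping algorithms of SSGB start their imagined transitions from the unit basis vectors $e_i$. Consider accordingly the menu of point masses at $w_ie_i$, with weights $w_i\in[0,1]$ that are not all zero. Iteration (1) becomes

$$i_k\in\arg\max_iw_i|\rho_i(\theta_k)|,\qquad \theta_{k+1}=\theta_k+\alpha_kw_{i_k}^2\,\rho_{i_k}(\theta_k)\,e_{i_k}. \tag{12}$$

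Here $V$ is spanned by the features of positive weight. Write $r_*(F)$ for the block numerical radius of the partition into single features.

**Corollary 4.1** (Exact condition for prioritized sweeping). *The number $r_*(F)$ is the largest real eigenvalue of any principal submatrix of $F$, and the following are equivalent.*

*(a) $\gamma r_*(F)<1$.*

*(b) All principal minors of $I-\gamma F$ are positive.*

*(c) For all rewards and weights, there are $\bar\alpha>0$ and $\theta^*\in V$ such that (12) converges to $\theta^*$ from every $\theta_0\in V$ whenever $\alpha_k\le\bar\alpha$ and $\sum\alpha_k=\infty$.*

*Proof.* The equivalence of (a) and (b) follows from (3) and the Fiedler–Pták theorem. That of (a) and (c) follows from Theorems 3.1 and 3.3.

By (2) and the Fiedler–Pták theorem, $sI-F^\top$ is a P-matrix exactly when $s>r_*(F)$. Its principal minors are the characteristic polynomials of the principal submatrices of $F$, evaluated at $s$. All are positive for $s>r_*(F)$. At $s=r_*(F)$ they are not all positive, so by continuity one of them vanishes. □

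Unlike $r(F)$, the number $r_*(F)$ is unchanged when individual features are rescaled. It is at most one whenever $F$ is nonexpansive in some weighted $\ell_p$ norm, because principal submatrices inherit that property. This includes every tabular model. For instance, if all states lead to the first, then $F=e_1\mathbf1^\top$ has $r_*(F)=1$, whereas $r(F)=(1+\sqrt n)/2$. Sufficient conditions of this kind remain useful, since recognizing P-matrices is co-NP-complete (Coxson 1994).

Exact priorities are inexpensive to maintain. Changing $\theta_i$ affects only $\rho_i$ and those $\rho_j$ with $F^{ij}\ne0$, the same predecessors that SSGB's Algorithm 2 visits. It suffices to accumulate the signed changes, as in the small backups of van Seijen and Sutton (2013). Algorithm 1 does this with unit weights, for which $m=n$ and $c=1/n$. It is written with one model per action, and policy evaluation is the case of a single action.

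---

**Algorithm 1**: Linear Dyna planning with exact priorities

```
Obtain θ and the models F_a, b_a
For all a, i:  Q(a,i) ← b_a(i) + γ θᵀ F_a e_i − θ(i)
Give each feature i the priority |max_a Q(a,i)|
For each planning step:
    i ← a feature of highest priority
    Δ ← α max_a Q(a,i)
    θ(i) ← θ(i) + Δ
    For all a:  Q(a,i) ← Q(a,i) − Δ
    For all a, j with F_a(i,j) ≠ 0:  Q(a,j) ← Q(a,j) + γ F_a(i,j) Δ
    Recompute the priority of each feature whose Q values changed
```

---

## 5 Theory for control

Now let there be a model $(F_a,b_a)$ for each of finitely many actions. The backup in Algorithm 1, which is also the backup in SSGB's Algorithm 4, uses the residual

$$\rho_i(\theta)=\max_a\big[b_a(i)+\gamma\theta^\top F_ae_i\big]-\theta_i. \tag{13}$$

A policy $\pi$ assigns an action to each unit basis vector. Let $F_\pi$ be the matrix whose $i$th column is $F_{\pi(i)}e_i$, and let $A_\pi=I-\gamma F_\pi^\top$. With i.i.d. unit basis vectors, Corollary 5.1 of SSGB evaluates a fixed policy satisfying $r(F_\pi)\le1$. In the next theorem the maximizing actions may change at every step. The condition on the family $\{A_\pi\}$ is the one Cottle and Dantzig (1970) used for generalized linear complementarity problems.

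**Theorem 5.1** (Exact condition for control). *Statement (c) of Corollary 4.1 holds for iteration (12) with the residual (13) if and only if $\gamma r_*(F_\pi)<1$ for every policy $\pi$. In that case all conclusions of Theorem 3.1 on convergence and rate hold with*

$$L=\max_\pi\|A_\pi\|,\qquad \eta=\min_\pi\min_{|x|=1}\max_ix_i(A_\pi x)_i.$$

*If all weights are positive, the limit is the unique solution of the Bellman equations $\theta_i=\max_a[b_a(i)+\gamma\theta^\top F_ae_i]$, $i=1,\dots,n$.*

*Proof.* Suppose the condition holds. There are finitely many policies, so $\eta>0$. It suffices to verify (5). Put $A_a=I-\gamma F_a^\top$ and $D=\rho(\theta-x)-\rho(\theta)$. From (13),

$$\min_a(A_ax)_i\le D_i\le\max_a(A_ax)_i.$$

Choosing $\pi(i)$ to maximize $|(A_ax)_i|$ gives $|D|\le|A_\pi x|\le L|x|$. Choosing $\pi(i)$ instead to minimize $x_i(A_ax)_i$ gives

$$\max_ix_iD_i\ge\max_ix_i(A_\pi x)_i\ge\eta|x|^2.$$

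Conversely, suppose that $\gamma r_*(F_\pi)\ge1$ for some $\pi$. Set $b_a(i)=0$ if $a=\pi(i)$ and $b_a(i)=-1$ otherwise. Then $\rho(\theta)=-A_\pi\theta$ near zero. In particular zero is a fixed point, so a common limit would have to be zero.

Apply the construction in Theorem 3.3 to $F_\pi$, without the added items. Its starting vectors are multiples of distinct unit basis vectors. Their signs do not affect the linear iteration, so they define weights for (12). If $\det H=0$, there are nonzero fixed points arbitrarily close to zero, and (c) fails.

If $\det H<0$, a trajectory converging to zero eventually stays in the region where $|z_1|$ cannot decrease. It must therefore have $z_1=0$ at some finite step. For a small constant step size, each update applies one of finitely many invertible affine maps of $V$, one for each feature and action. The starting points of such trajectories thus lie in a countable union of hyperplanes of $V$. Almost every starting point fails to converge to zero, and again (c) fails. □

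In a Dyna agent the model changes while planning is under way. Lemma 3.2 allows for this.

**Corollary 5.2** (Planning while the model is learned). *Let all weights be positive. Suppose that step $k$ of (12) computes its priorities and its update from models $(F_a^{(k)},b_a^{(k)})$ that converge to $(F_a,b_a)$, and that the limit satisfies the condition of Theorem 5.1. Let $\bar\alpha$ and $\theta^*$ be those of the limit model. If $\alpha_k\le\bar\alpha$ and $\sum\alpha_k=\infty$, then $\theta_k\to\theta^*$.*

*Proof.* Use the units and epochs from the proof of Theorem 3.1, with $\rho$ the residual of the limit model. The residual used at step $k$ differs from $\rho(\theta_k)$ by $o(1)(1+|\theta_k|)$, and $|\theta_k|\le|\theta^*|+M_k/(\eta\sqrt c)$. There is no sampling noise, and epochs have bounded duration. Both parts of (6) therefore hold in epoch $q$ with

$$\zeta_q=\bar\alpha S_q+o(1)(1+S_q).$$

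Since $K\bar\alpha<1/12$, we have $K\zeta_q\le S_q/6+o(1)$ for large $q$. Then (11) gives $S_q\le\frac{12}5M_{k_q}+o(1)$ and $M_{k_{q+1}}\le\frac12M_{k_q}+o(1)$. Hence $S_q\to0$, and $\theta_k\to\theta^*$. □

The argument applies path by path. The models may be learned by any method, including from data gathered under the agent's own changing policy, provided that they converge.

## 6 Two examples

The first example shows that prioritization can stabilize planning. Let $\gamma=0.99$ and

$$F=\begin{pmatrix}1&0&-\frac12\\ \frac12&0&0\\ 0&\frac12&0\end{pmatrix}.$$

The eigenvalues of $F$ are $1/2$ and $(1\pm\sqrt5)/4$, so predicted features decay and the planning problem is well posed. Every proper principal submatrix is triangular, with eigenvalues in $\{0,1\}$. Hence $r_*(F)=1$, and prioritized sweeping with small nonsummable steps converges for all weights.

Now sample $e_1,e_2,e_3$ independently, with probabilities in the ratio $100:1:1$. Then $102\,CA=I+Z$, where the nonzero entries of $Z$ are $Z^{12}=-50\gamma$, $Z^{23}=-\gamma/2$ and $Z^{31}=\gamma/2$. The eigenvalues of $Z$ are the three cube roots of $25\gamma^3/2>8$, so $CA$ has two eigenvalues with negative real part. Because

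$$\mathbb E\theta_k-\theta^*=\prod_{i<k}(I-\alpha_iCA)\,(\theta_0-\theta^*),$$

the mean iterate is unbounded for almost every $\theta_0$ whenever $\sum\alpha_k=\infty$.

It follows that $A$ is not an H-matrix, and that no positive diagonal scaling gives it a positive definite symmetric part. As $A$ has a positive diagonal, either property would force the eigenvalues of $CA$ into the right half-plane. The example therefore lies outside the hypotheses of both Frommer and Szyld (2023) and Harks (2026).

The second example shows why we use the true TD errors as priorities. The planning loop of SSGB's Algorithm 2 pops a feature $i$, computes $\delta=\rho_i(\theta)$, and adds $\alpha\delta$ to $\theta_i$. It then queues each $j$ with priority $|F^{ij}\delta|$. We adopt the usual convention that a feature already in the queue keeps the larger of its two priorities.

**Proposition 6.1** (Divergence with estimated priorities). *Let $\gamma=0.99$, $b=e_1$, $\theta_0=0$, and*

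$$F=\frac1{25}\begin{pmatrix}24&-7\\7&24\end{pmatrix},$$

*so that $r(F)=24/25$. Run the loop above indefinitely on this model, starting with only feature 1 in the queue. Then $(\theta_k)$ is unbounded for every sequence $\alpha_k\in(0,1]$ with $\sum\alpha_k=\infty$.*

*Proof.* Put $p=24/25$, $s=7/25$, $d=1-\gamma p=0.0496$ and $g=\gamma s=0.2772$. Updating feature $i$ multiplies $\rho_i$ by $1-\alpha d\in(0,1)$. It changes the other residual $\rho_j$ by $\pm\alpha g\rho_i$, with a sign that depends only on $i$.

Call a maximal string of updates to one feature a *run*. Suppose that a run of $i$ begins with $|\rho_i|=u>0$, with $|\rho_j|\le u$, and with $j$ either absent from the queue or of priority at most $su$. This holds for the first run. After the first update, the priority of $j$ equals $su$ for the rest of the run. The priority of $i$ is $p|\delta|$, where $\delta$ is its latest error.

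The run ends, because $\sum\alpha_k=\infty$, but not before $p|\delta|\le su$. At that point $|\rho_i|\le su/p$, and

$$|\rho_j|\ge\frac gd\Big(1-\frac sp\Big)u-u>2u.$$

The next run therefore begins under the same conditions, with $u$ at least doubled. □

On this model Algorithm 1 converges geometrically with any sufficiently small constant step size, by Theorem 3.1.

## 7 Conclusion

We have extended the convergence theorem for linear Dyna from i.i.d. to prioritized sampling and found the exact condition on the model under which the extension holds. For feature-by-feature sweeping, the numerical radius is replaced by the largest real eigenvalue of a principal submatrix. The same quantity decides convergence when backups maximize over actions, and the guarantee persists while a convergent model is being learned.

Our bound on the step size is exponentially small in the size of the menu, and we do not claim that it is sharp. It places no restriction on step sizes that tend to zero. We have also analyzed only the planning updates. Interleaving them with direct TD updates from off-policy experience requires a separate analysis.
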